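# Regression Analysis: The Likelihood Cost of Convexity and Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract** Grechuk and Zabarankin matched likelihood maximization with error minimization for asymmetric exponential power densities, and showed that entropy maximization with law-invariant error measures generates exactly the log-concave densities. This work determines how closely one error measure can reproduce likelihood maximization over this larger class in a linear regression with an intercept. In the worst case over data, the smallest possible loss of log-likelihood per observation tends, as the sample size grows, to $\kappa=\ln 2\pi-\gamma-1/2\approx 0.7607$, where $\gamma$ is Euler's constant. An explicit error measure, minimized by linear programming, never loses more than $\kappa$. The matching lower bound holds for every finite coercive convex loss, already with one regressor, and for law-invariant losses it does not depend on how ties are broken. For arbitrary estimators that are continuous in the data, the corresponding limit is $\ln 2$ with one regressor and $\kappa-\Theta(m^{-2})$ with $m$ regressors.

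**Keywords** regression · likelihood · entropy · error measure · log-concave density · rank regression

## 1 Introduction

Regression coefficients can be chosen to make the residuals likely or to make them small. For the second purpose, Rockafellar et al. [15] introduced *error measures*: lower semicontinuous sublinear functionals that are positive on nonzero random variables (r.v.'s) and finite on constants. With an error measure, linear regression is a convex program.

Grechuk and Zabarankin [10] studied when the two choices agree. Their Proposition 4 confines exact agreement to the set $\mathscr E$ of error measures

$$\mathcal E(Z)=\|a[Z]_++b[Z]_-\|_p,\qquad a,b>0,\quad 1\le p<\infty, \tag{1}$$

and to the corresponding exponential power probability density functions (PDFs). Their Proposition 3, in contrast, shows that entropy maximization under law-invariant error measures produces all log-concave PDFs. This raises the question of how much of the agreement survives when the likelihood is maximized over that whole class.

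Regression with an unknown log-concave PDF was studied by Dümbgen et al. [3]. Its profile likelihood need not be unimodal, which motivated the stochastic search in [4]. Call the log-likelihood per observation that an estimate loses, relative to the global maximum, its *likelihood gap*. Lemma 3.1 in [3], combined with the Laplace likelihood, implies that the gap of $\mathcal L^1$-regression is at most 1. We know of no better guarantee for a fixed loss and of no earlier lower bound on the gap. Convex losses have been assessed by other criteria: Feng et al. [7] optimized the asymptotic variance of convex M-estimators, and Compton and Schramm [2] proved limits on exact recovery by them.

This work shows that the best possible guarantee is

$$\kappa=\ln 2\pi-\gamma-\tfrac12=0.7606\ldots \tag{2}$$

Specifically, with $n$ observations, $m$ regressors and an intercept:

- One explicit error measure has gap at most $\kappa$ for all $n$ and $m$ (Proposition 2).
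- Every finite coercive convex loss has worst-case gap at least $\kappa-O(n^{-1}\ln n)$ (Proposition 3). The data set that defeats a loss is built by maximizing entropy under a constraint on that loss.
- Within $\mathscr E$, the best guarantee valid for all $n$ is exactly 1, and there is none for $p>1$ (Proposition 4).
- For continuous estimators, convex or not, the optimal worst-case gap tends to $\ln2$ for $m=1$ and to $\kappa-\Theta(m^{-2})$ in general, as $n\to\infty$ (Propositions 5 and 6).

The proofs draw on several earlier ideas. The optimal loss is a rank dispersion of the type introduced by Jaeckel [11]. Entropy maximization under such functionals was solved in [9], the description of log-concavity through quantiles goes back to Bobkov [1], and the duality between log-concave likelihood and entropy is due to Koenker and Mizera [13]. Maximizing a product of coordinates over a convex body is familiar from Lozanovskii's factorization [14]. Obstructions to continuous fitting appear in [6,12]. The number $e^\kappa=2.1396\ldots$ is the constant of Dyer et al. [5] for random polytopes in a cube, evaluated in closed form by Finch and Sebah [8].

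Section 2 expresses the likelihood through deviation measures. Section 3 treats convex losses, and Section 4 treats continuous estimators. Section 5 gives conclusions. All proofs are in Appendix A.

## 2 Log-concave likelihood and deviation measures

Let $F_Z$ and $q_Z$ be the distribution and quantile functions of an r.v. $Z$. A vector $z\in\mathbb R^n$ is identified with the r.v. taking its coordinates with probability $1/n$ each. Its order statistics are $z_{(1)}\le\dots\le z_{(n)}$. For $Z$ with finitely many values, define

$$N(Z)=\exp\Big(-\sup_f\mathbb E[\ln f(Z)]\Big),$$

where $f$ ranges over upper semicontinuous log-concave PDFs. Then $N$ vanishes on constants, and $N(tZ+c)=|t|N(Z)$. We use the following results of [3].

- **(F1)** For nonconstant $Z$, the supremum is attained by a unique PDF $f_Z$. It is positive exactly on $[\min Z,\max Z]$, and $\ln f_Z$ is affine between consecutive values of $Z$ (Theorem 2.2 and Remark 2.10).
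- **(F2)** $\int hf_Z\le\mathbb E[h(Z)]$ for every convex $h$ (Remark 2.3).
- **(F3)** $N$ is continuous in the 1-Wasserstein distance (Theorem 2.15).
- **(F4)** $N(Z)\ge2\min_c\mathbb E|Z-c|$ (Lemma 3.1).

Let $1\le m\le n-2$. A *data set* is a pair $(X,y)\in\mathbb R^{n\times m}\times\mathbb R^n$ such that the matrix $[\mathbf 1,X,y]$ has rank $m+2$. This excludes only collinear regressors and perfect fits. The intercept can be absorbed into $f$, so likelihood maximization is minimization of $N(y-X\beta)$. By (F3) and (F4), the minimum is attained and positive. The *likelihood gap* of $\beta\in\mathbb R^m$ is

$$\Delta(\beta)=\ln N(y-X\beta)-\min_{\beta'\in\mathbb R^m}\ln N(y-X\beta').$$

Thus, the best likelihood available with $\beta$ is $e^{-n\Delta(\beta)}$ times the global maximum.

A *weight* is a concave function $w:(0,1)\to(0,\infty)$, extended by $w(0)=w(1)=0$. Let $\mathscr W$ be the set of weights with $\int_0^1\ln w=0$. Each weight defines a deviation measure

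$$\mathcal D_w(Z)=\int_{-\infty}^\infty w(F_Z(t))\,dt.$$

For $z\in\mathbb R^n$, with $w_i=w(i/n)$ and $\alpha_i=w_{i-1}-w_i$,

$$\mathcal D_w(z)=\sum_{i=1}^{n-1}w_i\,(z_{(i+1)}-z_{(i)})=\sum_{i=1}^n\alpha_iz_{(i)}. \tag{3}$$

The $\alpha_i$ are nondecreasing, so (3) is the maximum of $\sum_i\alpha_iz_{\pi(i)}$ over permutations $\pi$. In particular, it is sublinear.

**Proposition 1** *For every nonconstant $Z$ with finitely many values, there is $w_Z\in\mathscr W$ such that $\mathcal D_{w_Z}(Z)=N(Z)$ and, for every weight $w$,*

$$\mathcal D_w(Z)\ge N(Z)\int_0^1\frac{w(u)}{w_Z(u)}\,du. \tag{4}$$

*If $Z$ has two values, then $w_Z$ is affine on $(0,1)$. Moreover,*

$$N(Z)=\min_{w\in\mathscr W}\mathcal D_w(Z). \tag{5}$$

*Proof* See Appendix A.1.

## 3 Error measures and convex losses

A *convex loss* is a convex function $\Phi:\mathbb R^n\to\mathbb R$ with bounded sublevel sets. Examples are finite error measures and the objectives $\sum_i\rho(z_i)$ of M-estimators with finite convex coercive $\rho$. The loss is *law invariant* if it is invariant under permutations of coordinates.

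A *$\Phi$-estimate* is the component $\beta$ of a minimizer $(\beta_0,\beta)$ of $\Phi(y-\beta_0\mathbf 1-X\beta)$. For given $n$ and $m$, the *worst-case gap* of $\Phi$ is the supremum of $\Delta$ over all data sets and their $\Phi$-estimates.

### 3.1 An optimal error measure

Define

$$\nu(u)=\min_{s\in\mathbb R}\int_0^1e^{s(u-t)}\,dt,\quad u\in(0,1),\qquad\qquad\mathcal E_\nu(Z)=\mathcal D_\nu(Z)+|\mathbb E[Z]|. \tag{6}$$

**Proposition 2**

*(a) The function $\nu$ is an analytic, strictly concave weight, symmetric about $1/2$. It satisfies $\nu(u)=\min_{w\in\mathscr W}w(u)\le1$ and*

$$2\min\{u,1-u\}\le\nu(u)\le e\min\{u,1-u\},\qquad-\int_0^1\ln\nu=\kappa. \tag{7}$$

*(b) On $\mathbb R^n$, $\mathcal D_\nu$ is the greatest convex minorant of $N$, and $\mathcal D_\nu\le N\le e^\kappa\mathcal D_\nu$.*

*(c) $\mathcal E_\nu$ is a finite law-invariant error measure on $\mathcal L^1$. On every data set, every $\mathcal E_\nu$-estimate has $\Delta\le\kappa$.*

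*Proof* See Appendix A.2.

*Example 1 (linear programming)* Let $\alpha_i=\nu_{i-1}-\nu_i$. By (3) and duality for the assignment problem, regression with $\mathcal E_\nu$ is the linear program

$$\min_{\beta,r,t}\ \sum_{i=1}^n(r_i+t_i)\quad\text{subject to}\quad r_i+t_j\ge\alpha_i\,(y-X\beta)_j,\quad i,j=1,\dots,n.$$

*Example 2 (entropy maximization)* If $Z\in\mathcal L^1$ has a PDF, its differential entropy is $S(Z)=\int_0^1\ln q_Z'$. Jensen's inequality gives

$$S(Z)\le\kappa+\ln\int_0^1\nu\,q_Z'\le\kappa+\ln\mathcal E_\nu(Z),$$

with equality when $q_Z'=1/\nu$, $q_Z$ is smooth and $\mathbb E[Z]=0$; compare [9]. Hence $\kappa$ is also the optimal value of the entropy maximization problem (14) in [10] for $\mathcal E_\nu$.

### 3.2 A matching lower bound

**Proposition 3** *Let $n\ge3$, and let $\Phi$ be any convex loss on $\mathbb R^n$.*

*(a) For each $1\le m\le n-2$, there is a data set on which some $\Phi$-estimate satisfies*

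$$\Delta\ge\kappa_n:=-\frac1{n-1}\sum_{i=1}^{n-1}\ln\nu(i/n)\ge\kappa-\frac{2(1+\ln n)}n.$$

*(b) If $\Phi$ is law invariant, there is a data set with $m=1$ on which every $\Phi$-estimate satisfies*

$$\Delta\ge\kappa-\frac{4+3\ln n}{n-2}.$$

*Proof* See Appendix A.3.

The loss may depend on $n$ and $m$. Thus, dropping positive homogeneity or law invariance does not improve the limit $\kappa$. The error measures (1) all fall short of it.

**Proposition 4** *Let $\mathcal E$ be given by (1), with $a$, $b$ and $p$ fixed.*

*(a) If $p=1$ and $a=b$, then $\Delta\le1$ for every data set and every $\mathcal E$-estimate.*

*(b) If $p=1$, the worst-case gap for $m=1$ is at least $1-o(1)$ as $n\to\infty$.*

*(c) If $p>1$, the worst-case gap for $m=1$ is at least $(1-1/p)\ln n-O(1)$.*

*Proof* See Appendix A.4.

## 4 Continuous estimators

One may try to avoid Proposition 3 by adapting the loss to the data or by averaging several fits. The next results cover every such procedure whose output is continuous in the data.

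A *continuous estimator* is a continuous map $\hat\beta$ from the open set of data sets of size $(n,m)$ to $\mathbb R^m$. No equivariance or computability is assumed. Let

$$T_{n,m}=\sup\frac{N(z^0+\dots+z^m)}{N(z^0)+\dots+N(z^m)}, \tag{8}$$

where the supremum is over nonconstant $z^0,\dots,z^m\in\mathbb R^n$. This is the best constant in the triangle inequality for $N$ with $m+1$ terms.

**Proposition 5** *For $1\le m\le n-2$,*

$$\inf_{\hat\beta\ \mathrm{continuous}}\ \sup_{(X,y)}\ \Delta\big(\hat\beta(X,y)\big)=\ln T_{n,m}.$$

*Proof* See Appendix A.5.

**Proposition 6** *The limit $\tau_m=\lim_{n\to\infty}\ln T_{n,m}$ exists and equals $\sup_n\ln T_{n,m}$. Moreover,*

*(a) $\tau_1=\ln2$;*

*(b) there are absolute constants $C_1,C_2>0$ such that $C_1m^{-2}\le\kappa-\tau_m\le C_2m^{-2}$ for all $m\ge1$.*

*Proof* See Appendix A.6.

*Example 3 (one regressor)* For $m=1$, the worst-case gaps have the following limits as $n\to\infty$.

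| Method | Limit |
|---|---|
| Least squares, or (1) with $p>1$ | $\infty$ |
| $\mathcal L^1$-regression, optimal within $\mathscr E$ | $1$ |
| $\mathcal E_\nu$, optimal among convex losses | $\kappa\approx0.761$ |
| Infimum over continuous estimators | $\ln2\approx0.693$ |

In particular, for large $n$, any rule for fitting a line that guarantees a gap of at most $0.69$ is discontinuous.

## 5 Conclusions

The agreement between likelihood and error established in [10] extends to the class of all log-concave PDFs with a loss of $\kappa$ per observation (Proposition 2), and no convex loss guarantees a smaller constant (Proposition 3). For a fixed number of regressors, continuous estimators can do strictly better, but their advantage is only of order $m^{-2}$ (Propositions 5 and 6). Uniformly in $n$ and $m$, the linear program of Example 1 is therefore as good as any continuous procedure.

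These results compare optimization problems over all data sets. The data sets in the lower bounds are not claimed to be typical samples from a correctly specified model, and no claim about statistical efficiency is made.

## A Proofs of Propositions 1–6

We use two properties of every $w\in\mathscr W$:

$$\prod_{i=1}^{n-1}w(i/n)\ge1,\qquad\qquad w\le e. \tag{9}$$

For the first, let $U_{(i)}$ be the order statistics of $n-1$ independent uniform r.v.'s on $(0,1)$. Since $\mathbb E[U_{(i)}]=i/n$ and $\ln w$ is concave,

$$\sum_i\ln w(i/n)\ge\sum_i\mathbb E[\ln w(U_{(i)})]=(n-1)\int_0^1\ln w=0.$$

For the second, concavity gives $w(t)\ge w(u)\min\{t/u,(1-t)/(1-u)\}$. Taking logarithms and integrating in $t$ yields $0\ge\ln w(u)-1$.

### A.1 Proof of Proposition 1

Let $f=f_Z$ and $\psi=\ln f$. Let $V$ have PDF $f$, and write $q=q_V$, so that $q'=1/f(q)$. The PDFs $f^t/\int f^t$, $t>0$, are log-concave, and their likelihood is largest at $t=1$. Differentiation at $t=1$ gives

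$$\mathbb E[\psi(V)]=\mathbb E[\psi(Z)]=-\ln N(Z). \tag{10}$$

Put $w_Z=N(Z)f(q)$. Its derivative $N(Z)\psi'(q)$ is nonincreasing, and it is constant if $Z$ has two values. By (10), $\int\ln w_Z=0$. Thus $w_Z\in\mathscr W$, and for every weight $w$,

$$\mathcal D_w(V)=\int_0^1wq'=N(Z)\int_0^1w/w_Z. \tag{11}$$

For a bounded r.v. $Y$, Fubini's theorem gives

$$\mathcal D_w(Y)=w(1-)\sup Y-w(0+)\inf Y-\int_0^1w'q_Y.$$

By (F1), $V$ and $Z$ have the same infimum and supremum, so

$$\mathcal D_w(Z)-\mathcal D_w(V)=\int_0^1w'\,(q-q_Z). \tag{12}$$

The convex ordering (F2) means that $\int_0^u(q-q_Z)\ge0$ for all $u$, with equality at $u=1$. Since $w'$ is integrable and nonincreasing, (12) is nonnegative. With (11), this proves (4).

For $w=w_Z$, concavity of $\psi$ and (10) show that (12) equals

$$N(Z)\int_0^1\psi'(q)(q-q_Z)\le N(Z)\int_0^1\big(\psi(q)-\psi(q_Z)\big)=0.$$

Hence $\mathcal D_{w_Z}(Z)=N(Z)$. Finally, for $w\in\mathscr W$, Jensen's inequality gives $\int w/w_Z\ge\exp\int\ln(w/w_Z)=1$, and (5) follows.

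### A.2 Proof of Proposition 2

(a) Let $B_u$ equal 0 with probability $u$ and 1 otherwise. By (F1), the optimal PDF for $1-B_u$ is proportional to $e^{-st}$ on $[0,1]$ for some $s$. Therefore $N(B_u)=N(1-B_u)=\nu(u)$, which also gives symmetry.

Since $\mathcal D_w(B_u)=w(u)$, (5) yields $\nu=\min_{w\in\mathscr W}w$, so $\nu$ is concave. The weights $1$, $eu$ and $e(1-u)$ belong to $\mathscr W$ and give the upper bounds. Jensen's inequality in (6) gives $\nu(1/2)=1$, and the lower bound follows by concavity.

The minimizer $s$ in (6) is determined by

$$u=u(s)=\frac1s-\frac1{e^s-1},$$

the mean of the PDF proportional to $e^{-st}$ on $[0,1]$. The derivative $u'(s)$ is minus the variance of this PDF. Thus $u(\cdot)$ is a bijection from $\mathbb R$ onto $(0,1)$ with an analytic inverse, and $\nu$ is analytic. Being concave and not affine, $\nu$ is strictly concave.

Also, $(\ln\nu)'(u)=s(u)$. Two integrations by parts give

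$$-\int_0^1\ln\nu=2\int_0^{1/2}u\,s(u)\,du=\int_0^\infty\Big(\frac1s-\frac1{e^s-1}\Big)^2ds.$$

The last integral equals $\ln2\pi-\gamma-1/2$; see [5,8].

(b) We have $\nu\le w$ for all $w\in\mathscr W$, and $e^\kappa\nu\in\mathscr W$. Both inequalities follow from (5).

Let $z$ be nonconstant and, after permuting coordinates, nondecreasing. Let $\chi^i$ consist of $i$ zeros followed by $n-i$ ones, so that $N(\chi^i)=\nu_i$. Then $z$ is the convex combination of the vectors $z_1\mathbf 1+\mathcal D_\nu(z)\chi^i/\nu_i$ with coefficients $\nu_i(z_{i+1}-z_i)/\mathcal D_\nu(z)$. At each of these vectors, $N$ equals $\mathcal D_\nu(z)$. Hence no convex minorant of $N$ exceeds $\mathcal D_\nu(z)$ at $z$.

(c) We have $\mathcal D_\nu(Z)=\int_0^1(-\nu')q_Z$, where $-\nu'$ is nondecreasing and bounded. Such quantile integrals are sublinear and continuous on $\mathcal L^1$. Since $\mathcal D_\nu$ is positive on nonconstant r.v.'s, $\mathcal E_\nu$ is an error measure.

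Minimization over the intercept removes the term $|\mathbb E[Z]|$, so an $\mathcal E_\nu$-estimate $\beta$ minimizes $\mathcal D_\nu(y-X\beta)$. For every $\beta'$,

$$N(y-X\beta)\le e^\kappa\mathcal D_\nu(y-X\beta)\le e^\kappa\mathcal D_\nu(y-X\beta')\le e^\kappa N(y-X\beta').$$

### A.3 Proof of Proposition 3

Let $k=n-1$. The coordinates $\delta_i=z_{i+1}-z_i$ identify $\mathbb R^n$ modulo constants with $\mathbb R^k$. Both $N$ and

$$G(z)=\min_c\Phi(z-c\mathbf 1)$$

are functions of $\delta$, and $G$ is finite and convex on $\mathbb R^k$ with bounded sublevel sets. The residual sets $\{y-X\beta\}$ of data sets are exactly the $m$-dimensional affine subspaces of $\mathbb R^k$ that avoid the origin. The $\Phi$-estimates correspond to the minimizers of $G$ on these subspaces. By (3) and (5),

$$N(\delta)=\min_{w\in\mathscr W}\sum_{i=1}^kw_i\delta_i\qquad\text{for }\delta\ge0. \tag{13}$$

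(a) The set $K=\{G\le G(0)+1\}$ is a compact convex neighborhood of 0. Let $\delta^*$ maximize $\sum_i\ln\delta_i$ over the positive vectors in $K$. Equivalently, $\delta^*$ maximizes the entropy of the histogram with mass $1/k$ on each interval $[z_i,z_{i+1}]$. First-order optimality gives

$$\ell(\delta):=\frac1k\sum_{i=1}^k\frac{\delta_i}{\delta_i^*}\le1\qquad\text{for all }\delta\in K.$$

The open set $\{G<G(0)+1\}$ therefore lies in $\{\ell<1\}$. Consequently, $\delta^*$ minimizes $G$ on the hyperplane $H=\{\ell=1\}$.

Let $c=\min_i\nu_i\delta_i^*$, attained at $i=j$. Let $\zeta\in H$ have $j$th coordinate $k\delta_j^*$ and all other coordinates zero. Then $N(\zeta)=kc$. On the other hand, (13), (9) and the arithmetic-geometric mean inequality give $N(\delta^*)\ge k(\prod_i\delta_i^*)^{1/k}$.

Take any $m$-dimensional affine subspace of $H$ through $\delta^*$ and $\zeta$. For the corresponding data set, $\delta^*$ is the residual of a $\Phi$-estimate, and its gap satisfies

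$$\Delta\ge\frac1k\sum_{i=1}^k\ln\delta_i^*-\ln\min_i\nu_i\delta_i^*. \tag{14}$$

Since $\delta_i^*\ge c/\nu_i$ for all $i$, the right side is at least $\kappa_n$.

The function $g=-\ln\nu$ is convex and nonnegative. The trapezoidal rule and (7) give

$$\kappa_n\ge\int_{1/n}^{1-1/n}g\ge\kappa+2\int_0^{1/n}\ln(2u)\,du\ge\kappa-\frac{2(1+\ln n)}n.$$

(b) We first show that $\delta_j\ge0$ on $K\cap H$. Put $v_i=1/\delta_i^*$ and $v_0=v_n=0$. Then $v_i\le\nu_i/c$, with equality at $i=j$. Strict concavity of $\nu$ gives

$$\theta:=2v_j-v_{j-1}-v_{j+1}>0.$$

Exchanging $z_j$ and $z_{j+1}$ preserves $K$ and changes $\ell$ by $-\theta\delta_j/k$. Since $\ell\le1$ on $K$, the claim follows.

Let $\delta'=\delta^*+t(\delta^*-\zeta)$, where $t\ge0$ is the largest number for which this point lies in $K$. Then $\delta'\in K\cap H$, so $\delta'_j\ge0$, while $\delta_i'\ge\delta_i^*\ge c/\nu_i$ for $i\ne j$. By (7) and (9), every $w\in\mathscr W$ satisfies

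$$\prod_{i\ne j}\frac{w_i}{\nu_i}\ge e^{k\kappa_n}\frac{\nu_j}{w_j}\ge\frac{2e^{k\kappa_n}}{en}.$$

Since $\kappa_n\ge0$, (13) yields $N(\delta')\ge c(k-1)e^{\kappa_n}(2/(en))^{1/(k-1)}$. Therefore

$$\ln\frac{N(\delta')}{N(\zeta)}\ge\kappa_n-\frac{2+\ln(n/2)}{n-2}>\kappa-\frac{4+3\ln n}{n-2}. \tag{15}$$

For $\eta>0$, consider the line

$$L_\eta=\{\delta'+s((1+\eta)\zeta-\delta'):s\in\mathbb R\}.$$

It avoids the origin, because $\delta'$ and $\zeta$ are linearly independent. All minimizers of $G$ on $L_\eta$ belong to $K$. On this line $\ell=1+s\eta$, so all of them have $s\le0$.

As $\eta\downarrow0$, any limit point of these minimizers lies in $K$ and has the form $\delta'+s(\zeta-\delta')$ with $s\le0$. By maximality of $t$, it equals $\delta'$. Since $K$ is compact, the minimizers converge to $\delta'$ uniformly. The line also contains $(1+\eta)\zeta$. Continuity of $N$ and the strict inequality in (15) prove (b) for small $\eta$.

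### A.4 Proof of Proposition 4

Let $G(z)=\min_c\mathcal E(z-c\mathbf 1)$. For $p=1$,

$$G(Z)=\min_c\Big(\int_{-\infty}^cbF_Z+\int_c^\infty a(1-F_Z)\Big)=\mathcal D_w(Z),\qquad w(u)=\min\{bu,a(1-u)\}.$$

(a) Take $a=b=1$. Then $2w\le\nu$ and $2ew\in\mathscr W$, so $2G\le N\le2eG$. The argument for Proposition 2(c) gives $\Delta\le1$.

(b) In Appendix A.3, $\delta_i^*$ is now proportional to $1/w_i$. Since $\nu\le1$, (14) gives

$$\Delta\ge\ln\max_iw_i-\frac1{n-1}\sum_{i=1}^{n-1}\ln w_i\ \longrightarrow\ \ln\max w-\int_0^1\ln w=1.$$

(c) Let $A=\max\{a,b\}$, $A'=\min\{a,b\}$, $\chi=\chi^{\lfloor n/2\rfloor}$ and $\xi=\chi^{n-1}$. Then $G(\pm\chi)\le A$. Also, $G(\xi)\ge A'n^{-1/p}/2$, since $\max\{|c|,|1-c|\}\ge1/2$ for all $c$.

Put $t=6(A/A')n^{1/p}$ and $z=\chi+t\xi$. Sublinearity gives $G(z)\ge G(t\xi)-G(-\chi)\ge2A$. Choose a linear function $\ell\le G$ with $\ell(z)=G(z)$. Then $\ell(\chi)\le\ell(z)/2$, so $\ell(s\xi)=\ell(z)$ for some $s\in(0,2t]$.

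Thus $z$ minimizes $G$ on the line through $z$ and $s\xi$, which contains no constant vector. By (7),

$$N(z)\ge\nu(\lfloor n/2\rfloor/n)\ge2/3,\qquad N(s\xi)\le2et/n.$$

The ratio is at least a constant multiple of $n^{1-1/p}$.

### A.5 Proof of Proposition 5

*Lower bound.* Fix a continuous estimator and nonconstant $z^0,\dots,z^m$. We may assume that each $z^j$ has mean zero and that $z=\sum_jz^j\ne0$. Choose an $(m+1)$-dimensional subspace $V\subset\mathbf 1^\perp$ containing all $z^j$, with an orthonormal basis $\mathbf e_0=z/|z|,\mathbf e_1,\dots,\mathbf e_m$. Let $P$ be the orthogonal projection onto the span of $\mathbf e_1,\dots,\mathbf e_m$, and let $B$ be the closed unit ball of this span.

For $v\in B$, define

$$y=v+\sqrt{1-|v|^2}\,\mathbf e_0,\qquad x_i=\mathbf e_i-\frac{\langle y,\mathbf e_i\rangle}{1+\langle y,\mathbf e_0\rangle}(y+\mathbf e_0),\quad i=1,\dots,m.$$

Reflection in the hyperplane $(y+\mathbf e_0)^\perp$ maps $\mathbf e_0$ to $-y$ and $\mathbf e_i$ to $x_i$. Hence $y,x_1,\dots,x_m$ is an orthonormal basis of $V$. With $X=[x_1,\dots,x_m]$, we obtain a data set that depends continuously on $v$. Its residual set is $\{r\in V:\langle y,r\rangle=1\}$.

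Let $r(v)$ be the residual chosen by the estimator. If $|v|=1$, then $y=v$ and $\langle v,Pr(v)\rangle=1$. It follows that $Pr$ has a zero in $B$. Otherwise, by Brouwer's theorem, the map $v\mapsto-Pr(v)/|Pr(v)|$ would have a fixed point, at which $|v|=1$ and $\langle v,Pr(v)\rangle<0$.

At this zero, $r$ is a multiple of $z$. Since $\langle y,r\rangle=1$ and $\langle y,\mathbf e_0\rangle\ge0$, we have $\langle y,z\rangle>0$ and $r=z/\langle y,z\rangle$. For some $j$,

$$\frac{\langle y,z^j\rangle}{N(z^j)}\ge\frac{\langle y,z\rangle}{\sum_iN(z^i)}>0.$$

The vector $z^j/\langle y,z^j\rangle$ is also a residual. Comparing $r$ with it gives $\Delta\ge\ln\big(N(z)/\sum_iN(z^i)\big)$. Taking the supremum yields $\ln T_{n,m}$.

*Upper bound.* Let $M(X,y)=\min_\beta N(y-X\beta)$. By (F4) and the rank condition, the minimizers are locally uniformly bounded in $(X,y)$. By (F3), the positive function $M$ is therefore continuous.

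Fix $\varepsilon>0$. The open sets

$$O_\beta=\{(X,y):N(y-X\beta)<e^\varepsilon M(X,y)\},\qquad\beta\in\mathbb R^m,$$

cover all data sets. Take a locally finite continuous partition of unity $(\phi_l)$ with $\phi_l$ supported in $O_{\beta_l}$, and put $\hat\beta=\sum_l\phi_l\beta_l$. This estimator is continuous.

At each data set, Carathéodory's theorem in $\mathbb R^m$ expresses $\hat\beta$ as a convex combination $\sum_{j=0}^m\lambda_j\beta^j$ of vectors with gap below $\varepsilon$. Allowing repetitions, we may take all $\lambda_j>0$. Then

$$N(y-X\hat\beta)\le T_{n,m}\sum_{j=0}^m\lambda_jN(y-X\beta^j)\le T_{n,m}e^\varepsilon M(X,y).$$

Since $\varepsilon$ is arbitrary, the proof is complete.

### A.6 Proof of Proposition 6

Given vectors in $\mathbb R^{n_0}$, repeat each of them $\lfloor n/n_0\rfloor$ times and pad with zeros to length $n$. By (F3), the ratio in (8) converges to its original value as $n\to\infty$. Hence $\liminf_nT_{n,m}\ge T_{n_0,m}$ for every $n_0$, which proves the first assertion.

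For nonconstant $z^0,\dots,z^m$, the function $v=\min_jw_{z^j}$ is a weight. Subadditivity and Proposition 1 give $\mathcal D_v(\sum_jz^j)\le\sum_jN(z^j)$. Normalizing $v$ to lie in $\mathscr W$ and applying (5), we obtain

$$\frac{N(\sum_jz^j)}{\sum_jN(z^j)}\le\exp\Big(-\int_0^1\ln v\Big). \tag{16}$$

*Upper bound in (a).* We claim that, for $w\in\mathscr W$ and a set $A\subset(0,1)$ of measure $t$,

$$\int_A\ln w\ge t\ln t. \tag{17}$$

The length of $\{w>h\}$ is concave in $h<\sup w$, so the nondecreasing rearrangement $w^\uparrow$ of $w$ is concave. Thus $\ln\big(w^\uparrow(u)/(eu)\big)$ is nonincreasing. Its integral over $(0,1)$ is zero, so its integral over $(0,t)$ is nonnegative. Consequently,

$$\int_A\ln w\ge\int_0^t\ln w^\uparrow\ge\int_0^t\ln(eu)\,du=t\ln t.$$

Apply (17) to $w_{z^0}$ on $A=\{w_{z^0}\le w_{z^1}\}$ and to $w_{z^1}$ on the complement. This gives $\int\ln v\ge t\ln t+(1-t)\ln(1-t)\ge-\ln2$. By (16), $T_{n,1}\le2$.

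*Lower bound in (a).* Let $n=2k+1$, $z^0=\chi^1$ and $z^1=\chi^{n-1}$. By (7), $N(z^0)+N(z^1)\le2e/n$. For $w\in\mathscr W$, concavity gives $w_i\le iw_1$ and $w_{n-i}\le iw_{n-1}$ for $i=1,\dots,k$. By (9), $(k!)^2(w_1w_{n-1})^k\ge1$. Therefore

$$N(z^0+z^1)=\min_{w\in\mathscr W}(w_1+w_{n-1})\ge2(k!)^{-1/k}.$$

Hence $T_{n,1}\ge n/\big(e(k!)^{1/k}\big)$, which tends to 2 by Stirling's formula.

*The bound $\kappa-\tau_m\le C_2m^{-2}$.* Partition $(0,1)$ into at most $m+1$ intervals with rational lengths $\lambda_j$ and midpoints $u_j$. Choose $n\ge m+2$ such that all $nu_j$ are integers, and put $z^j=\lambda_j\chi^{nu_j}/\nu(u_j)$. If there are fewer than $m+1$ vectors, split one into equal parts.

Then $\sum_jN(z^j)=1$. For $w\in\mathscr W$, concavity of $\ln w$ gives $\sum_j\lambda_j\ln w(u_j)\ge\int\ln w=0$. With $g=-\ln\nu$, it follows that

$$\tau_m\ge\ln\min_{w\in\mathscr W}\sum_j\lambda_j\frac{w(u_j)}{\nu(u_j)}\ge\sum_j\lambda_jg(u_j).$$

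Thus $\kappa-\tau_m$ is at most the error of the midpoint rule for $\int_0^1g$.

Let $k=\lfloor(m+1)/2\rfloor$. Use the nodes $t_i=(i/k)^3/2$, $i=0,\dots,k$, and their reflections about $1/2$. Write $\lambda_i=t_i-t_{i-1}$. By (7), the error on $(0,t_1)$ is at most $\int_0^{t_1}g=O(k^{-3}(1+\ln k))$.

Put $h_i=-g'(t_i)=\nu'(t_i)/\nu(t_i)$. Concavity and symmetry give $0\le h_i\le1/t_i$ and $h_k=0$. For $i\ge2$, convexity of $g$ bounds the error on $(t_{i-1},t_i)$ by $\lambda_i^2(h_{i-1}-h_i)/8$. Since $\lambda_{i+1}^2-\lambda_i^2\le12i^3/k^6$, summation by parts yields

$$\sum_{i=2}^k\lambda_i^2(h_{i-1}-h_i)=\lambda_1^2h_1+\sum_{i=1}^{k-1}(\lambda_{i+1}^2-\lambda_i^2)h_i\le\frac{24}{k^2}.$$

The total error is therefore $O(m^{-2})$.

*The bound $\kappa-\tau_m\ge C_1m^{-2}$.* We show that no $w\in\mathscr W$ is close to $\nu$ at two separated points of a fixed interval. Choose an interval $J\subset(0,1)$ of positive length and $\sigma>0$ such that $\nu''\le-\sigma$ on $J$.

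The weight $l_u=w_{B_u}\in\mathscr W$ is affine, dominates $\nu$, and equals $\nu$ at $u$. Its slope is therefore $\nu'(u)$. By (4), $w(u)/\nu(u)\ge\int w/l_u$. For $w\in\mathscr W$ and $u,u'\in J$, Jensen's inequality and the normalization of $w$, $l_u$ and $l_{u'}$ give

$$\ln\max\Big\{\frac{w(u)}{\nu(u)},\frac{w(u')}{\nu(u')}\Big\}\ge\ln\int_0^1w\,\frac{l_u+l_{u'}}{2l_ul_{u'}}\ge\int_0^1\ln\frac{l_u+l_{u'}}{2\sqrt{l_ul_{u'}}}. \tag{18}$$

By (9), $l_u$ and $l_{u'}$ take values in $(0,e]$. For $x,x'\in(0,e]$,

$$\ln\frac{x+x'}{2\sqrt{xx'}}=-\frac12\ln\Big(1-\frac{(x-x')^2}{(x+x')^2}\Big)\ge\frac{(x-x')^2}{8e^2}.$$

Also, $\int_0^1(l_u-l_{u'})^2\ge(\nu'(u)-\nu'(u'))^2/12$. Hence (18) is at least $C(u-u')^2$, where $C=\sigma^2/(96e^2)$.

Let $d=|J|/(2(m+1))$. For each $w\in\mathscr W$, the subset of $J$ on which $\ln(w/\nu)<Cd^2$ has diameter at most $d$. The weight $v$ in (16) is a minimum of $m+1$ members of $\mathscr W$. Thus $\ln(v/\nu)\ge Cd^2$ on a set of measure at least $|J|/2$, while $v\ge\nu$ everywhere. By (16),

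$$\tau_m\le\kappa-\frac{C|J|^3}{8(m+1)^2},$$

which completes the proof.
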